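# A Self-Dual Bound for Randomized Vertex and Facet Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pivoting methods for vertex and facet enumeration, including the primal–dual reverse search of Bremner, Fukuda and Marzetta, pay for every simplex in a triangulation of the boundary of a polytope or of its polar. We ask how far this cost can be lowered. Let $\lambda$ be the largest ratio between the number of $k$-faces of a $d$-polytope and the number of $k$-faces of a $d$-simplex. This quantity is invariant under polarity and is a lower bound on the size of every such triangulation. We show that the bound can be attained up to a polynomial factor. Given an interior point, a Monte Carlo primal–dual algorithm solves either enumeration problem in expected time $\lambda$ times a polynomial in the input and output size. In particular, its time is polynomial in the input size and the size of the smallest triangulation, which it never computes. We also construct self-dual $d$-polytopes with $\lambda$ polynomial in $d$ on which every perturbation and every insertion order, in either direction, costs $2^{\Omega(d)}$.

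## 1 Introduction

A convex polytope may be specified by points or by inequalities. *Facet enumeration* converts the first description to the second, and *vertex enumeration* does the reverse. Once an interior point is known, polarity exchanges the two problems. Since the output can be exponentially longer than the input, running times are measured against both. The dimension is part of the input, and we count arithmetic operations unless stated otherwise.

Reverse search [5] finds the facets of a simplicial polytope in polynomial time. Bremner, Fukuda and Marzetta [8] obtained the same conclusion for simple polytopes with their *primal–dual* method, which maintains the intersection of the facets found so far and looks for a vertex of it that is absent from the input. For an arbitrary $d$-polytope with $m$ facets their algorithm takes time $O(\phi md^2)$, where $\phi$ counts the lexicographically positive bases. These bases triangulate the boundary of the polar, in a way that depends on the order in which facets are discovered. Can $\phi$ be replaced by the size of the best triangulation? Can one do well even when neither the polytope nor its polar has a small triangulation?

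In this paper we answer both questions affirmatively for randomized algorithms that may, with small probability, omit part of the output. The relevant quantity is the *face ratio* $\lambda(P)$, the least number such that $P$ has at most $\lambda(P)$ times as many faces of each dimension as a simplex of the same dimension. It bounds from below the number of bases under every perturbation of $P$ or of its polar. Our main result is a primal–dual algorithm whose expected time is $\lambda(P)$ times a polynomial in the input and output size. It needs no nondegeneracy assumption and no knowledge of $\lambda(P)$.

We then show that the improvement can be exponential in the dimension. We construct self-dual $d$-polytopes whose face ratio, vertex number and facet number are polynomial in $d$. On these polytopes the scheme of [8] takes time $2^{\Omega(d)}$ whether its subroutine pivots, inserts halfspaces one at a time, or lists all faces. This holds for every perturbation and every insertion order.

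The closest earlier bounds refer to a structure that the algorithm builds or is given. Face lattice methods [9, 17] are polynomial in the total number of faces, which is at least $2^{d+1}$ and at least $\lambda(P)$. Beneath-and-Beyond is polynomial in the size of the placing triangulation it constructs [11]; finding a smallest triangulation is NP-hard already in dimension three [6]. Joswig and Ziegler [12] give a self-dual completeness test that is polynomial when every facet has $d+O(1)$ vertices or every vertex lies on $d+O(1)$ facets. Allamigeon, Id-Sahra and Strub [1] certify a vertex list from a supplied complex that generalizes a triangulation of the normal fan. We know of no earlier algorithm that is polynomial in the size of a smallest triangulation. Superpolynomial lower bounds for the classical methods are due to Avis, Bremner and Seidel [3] and, for all insertion orders, to Bremner [7]. Our example uses the dwarfing idea and the products of simplices of [3], but must also keep the face ratio small.

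### Notation

As in [8], $\mathcal H(V)$ is the set of vectors $h$ for which $hx\le1$ defines a facet of $\operatorname{conv}V$, and $\mathcal P(H)=\{x\mid hx\le1\text{ for all }h\in H\}$. Input polytopes have dimension $d\ge2$ and contain the origin in their interior. The polar of $P$ is $P^*$. The *rank* of a face is its dimension plus one, so the empty face has rank $0$ and a facet has rank $d$. Writing $W_k(P)$ for the number of faces of rank $k$, we have

$$\lambda(P)=\max_{0\le k\le d+1} W_k(P)\Big/\binom{d+1}{k}.$$

Thus $\lambda(P^*)=\lambda(P)$, and $P$ has at most $(d+1)\lambda(P)$ vertices and at most that many facets.

Let $\tau(P)$ be the least number of simplices contained in $P$ whose union contains the boundary of $P$. Every triangulation of $P$ or of its boundary, with or without new vertices, has at least $\tau(P)$ maximal simplices. The *join* $P\vee Q$ is the convex hull of copies of $P$ and $Q$ in skew affine subspaces. The cone over a join is the product of the cones over its factors.

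## 2 The Face Ratio

In this section we relate the face ratio to pivoting and to some common constructions. By a *perturbation* of $P=\mathcal P(H)$ we mean a polytope $\{x\mid hx\le1+\xi_h,\ h\in H\}$ in which every vertex lies on exactly $d$ bounding hyperplanes, and those $d$ hyperplanes, before being moved, meet in a vertex of $P$. The lexicographically positive bases of [8] are the vertices of one such perturbation.

**Theorem 1** *Every polytope $P$ satisfies $\lambda(P)\le\min\{\tau(P),\tau(P^*)\}$, and every perturbation of $P$ has at least $\tau(P^*)$ vertices.*

*Proof.* Cover the boundary of $P$ by $\tau(P)$ simplices contained in $P$, and let $F$ be a face of rank $k$, where $1\le k\le d$. Each simplex meets $F$ in one of its own faces. These finitely many faces cover $F$, so one of them has rank $k$, and its affine hull determines $F$. Hence $W_k(P)\le\tau(P)\binom{d+1}{k}$. The same argument applies to $P^*$.

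Each vertex of a perturbation selects $d$ vectors of $H$. They are tight at a common vertex of $P$, so they span a simplex in the boundary of $P^*$. The cones over these simplices are the normal cones at the vertices of the perturbation, and so cover $\mathbb R^d$. The simplices therefore cover the boundary of $P^*$. ☐

In particular, the face ratio of a simple polytope is at most its number of vertices, and that of a simplicial polytope is at most its number of facets.

**Lemma 1**

(a) *$\lambda(P\vee Q)\le\lambda(P)\lambda(Q)$.*

(b) *Let a hyperplane meet the interior of the $d$-polytope $P$. If $P'$ is the intersection of $P$ with this hyperplane or with one of its halfspaces, then $\lambda(P')\le(d+2)\lambda(P)$. The same bound holds if $P'$ is a projection of $P$ along a line, or the convex hull of $P$ and one point.*

*Proof.* For (a), combine $W_k(P\vee Q)=\sum_iW_i(P)W_{k-i}(Q)$ with Vandermonde's identity.

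For (b), consider first the two intersections. Let $G$ be a face of $P'$ of rank $k$, where $1\le k\le d$, and let $F$ be the smallest face of $P$ containing it. Either $F$ has rank $k$ and $G=F\cap P'$, or $F$ has rank $k+1$ and $G$ is its intersection with the hyperplane. Thus

$$W_k(P')\le W_k(P)+W_{k+1}(P)\le\lambda(P)\binom{d+2}{k+1}.$$

Since $\binom dk\le\binom{d+1}k$, both cases follow from

$$\binom{d+2}{k+1}\Big/\binom dk=\frac{(d+2)(d+1)}{(k+1)(d+1-k)}\le d+2.$$

The other two operations are polar to these. ☐

Triangulation size is much less stable. A hyperplane section of a simplex can be a product of two simplices, and we recall in Section 4.2 that $\tau$ can then be exponential.

## 3 A Randomized Primal–Dual Algorithm

In this section we attain the lower bound of Theorem 1 up to a polynomial factor. We treat facet enumeration; vertex enumeration with a given interior point follows by polarity. The input may contain redundant points.

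**Theorem 2** *Let $V$ be a set of $n$ points in $\mathbb R^d$ such that $P=\operatorname{conv}V$ has $m$ facets and contains the origin in its interior, and let $0<\varepsilon<1$. There is a randomized algorithm that always returns a subset of $\mathcal H(V)$, and returns all of it with probability at least $1-\varepsilon$.*

(a) *It uses space polynomial in $m$, $n$ and $d$, solves no linear programs, and has expected running time*

$$O\big(\lambda(P)\,n(m+n)\,d^5\log d\,\log(m/\varepsilon)\big).$$

(b) *For rational input of bit size $s$, a variant using linear programming takes an expected $\lambda(P)\,(s+\log(1/\varepsilon))^{O(1)}$ bit operations. No algorithm achieves this bound with $\lambda(P)$ replaced by $\lambda(P)^c$ for a constant $c<1$.*

Since $m\le(d+1)\lambda(P)$, Theorem 1 gives the following.

**Corollary 1** *Given an interior point of $P$, both enumeration problems can be solved, with error probability at most $\varepsilon$, in expected time polynomial in the input size, $\log(1/\varepsilon)$ and $\min\{\tau(P),\tau(P^*)\}$.*

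The theorem reaches beyond this corollary. Start with simple or simplicial polytopes of dimension at most $d$, having $d^{O(1)}$ vertices and facets, and apply a bounded number of the operations in Lemma 1. The result can be enumerated in either direction in randomized polynomial time, without knowing how it was built.

Reverse search gives each object one parent and visits every child. We instead give each face of rank $k$ exactly $k$ parents, and visit each child with a probability that depends only on its rank. Section 3.1 chooses the parents and Section 3.2 analyzes the search. Section 3.3 shows how to recognize faces, and Section 3.4 gives the stopping rule. We use four subroutines of Bremner, Fukuda and Marzetta.

**Proposition 1** [8, Lemmas 4, 6 and 8, Corollary 2] *Let $V$ be a set of $n$ points in $\mathbb R^d$ with the origin in the interior of its convex hull, and let $H\subseteq\mathcal H(V)$.*

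(a) *Given $r\ne0$, one can find $h\in\mathcal H(V)$ with $hr>0$ in time $O(nd^2)$.*

(b) *If $\mathcal P(H)$ is bounded and contains a given point $x$, one can find at most $d+1$ of its vertices whose convex hull contains $x$ in time $O(|H|d^3)$.*

(c) *One can find $H_0\subseteq\mathcal H(V)$ with $\mathcal P(H_0)$ bounded in time $O(nd^3)$.*

(d) *Given a vertex $\tilde v\notin V$ of $\mathcal P(H)$, one can find $h\in\mathcal H(V)$ with $h\tilde v>1$ in time $O(nd^2+|H|d)$.*

### 3.1 Choosing Parents

We represent a face $G$ by the list $V\cap G$, in input order. Its parents will be facets of $G$, chosen so that few of them contain any given subface.

**Lemma 2 (Parents)** *Given a face $G$ of rank $k\ge1$, we can compute deterministically, in time $O(nd^3)$, a set $B(G)$ of $k$ facets of $G$ such that each face of $G$ of rank $j$ lies in at most $k-j$ members of $B(G)$.*

*Proof.* For $k=1$ take $B(G)=\{\emptyset\}$. Otherwise identify $\operatorname{aff}G$ with $\mathbb R^{k-1}$, placing the centroid of $V\cap G$ at the origin. Apply Proposition 1(a) to $V\cap G$ a total of $k-1$ times, each time with $r$ orthogonal to the vectors already found. This gives linearly independent facet normals $h_1,\dots,h_{k-1}$. Their hyperplanes $h_ix=1$ meet in a single point $u\ne0$. One more application, with $r=-u$, gives a facet normal $h_k$ with $h_ku<0$. Let $B(G)$ consist of these $k$ facets.

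The affine functions $1-h_ix$ are linearly independent, because the first $k-1$ are independent and vanish at $u$, while the last does not vanish there. The affine functions on $\operatorname{aff}G$ that vanish on a face of rank $j$ form a space of dimension $k-j$. That space contains at most $k-j$ of our functions. ☐

The set $B(G)$ depends only on $G$, and not on how the search arrived there.

### 3.2 Searching the Face Lattice

A *trial* is a call Search$(\emptyset)$ of Algorithm 1. The global set $H_{\rm cur}$ holds the facets found so far. All coin tosses are independent, including those made in different calls at the same face.

**Algorithm 1** Search$(F)$

```
j ← rank of F
if j = d then
    add the inequality of F to H_cur
else
    for each distinct subspace L = aff(F ∪ {v}), v ∈ V \ F, do
        if IsFace(L) and F ∈ B(P ∩ L) then
            with probability 1/(d − j), call Search(P ∩ L)
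        endif
    endfor
endif
```

The test IsFace$(L)$ decides whether $L$ is the affine hull of a face of $P$. The loop thus considers each face having $F$ as a parent exactly once.

Random exploration of search trees goes back to Knuth [13] and Purdom [16], and Avis and Devroye [4] applied it to estimate numbers of vertices. The next proof uses chain counting in the manner of Lubell [14] and the standard second moment argument for percolation on trees (see [15]). Lemma 2 is what controls the second moment.

**Lemma 3** *In one trial, the expected number of calls at any given face of rank $k\le d$ is $1/\binom dk$. Each facet of $P$ is reached with probability at least $1/(d+1)$.*

*Proof.* Call a sequence of faces $\emptyset=F_0\subset F_1\subset\dots\subset F_k$ a *chain* if $F_{i-1}\in B(F_i)$ for all $i$. Each call corresponds to a distinct chain, namely its recursion stack. A given chain of length $k$ is visited with probability

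$$\prod_{j=0}^{k-1}\frac1{d-j}=\frac{(d-k)!}{d!}.$$

Choosing parents from the top down shows that exactly $k!$ chains end at each face of rank $k$. This proves the first statement.

Fix a facet $G$, and let $X$ count the visited chains ending at $G$, so that $\mathbb E X=1$. Condition on one such chain $F_0,\dots,F_d$ being visited. Consider the chains ending at $G$ whose longest common initial segment with it is $F_0,\dots,F_j$. Each of these is visited with conditional probability $1/(d-j)!$, since its remaining steps use different coins. There are at most $(d-j)!$ of them: in descending from $G$ to $F_j$, Lemma 2 leaves at most $i-j$ choices of parent at rank $i$.

Each $j\in\{0,\dots,d\}$ therefore contributes at most $1$ to the conditional expectation of $X$. It follows that $\mathbb E X^2\le(d+1)\,\mathbb EX=d+1$. By the Cauchy–Schwarz inequality,

$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{d+1}.\qquad ☐$$

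### 3.3 Recognizing Faces

The test IsFace is a linear programming problem. The primal–dual idea lets us avoid solving it as one: each attempt either decides the question or discovers a facet. We maintain that $H_{\rm cur}\subseteq\mathcal H(V)$ and that $\mathcal P(H_{\rm cur})$ is bounded.

**Lemma 4 (IsFace)** *Let $L$ be a proper affine subspace spanned by points of $V$. We can decide whether $L$ is the affine hull of a face of $P$ in time $O((1+\ell)(m+n)d^3)$, where $\ell$ is the number of new facets added to $H_{\rm cur}$ during the test.*

*Proof.* Let $x$ be the centroid of $V\cap L$. It lies in the interior of $P\cap L$ relative to $L$. Let $A$ be the intersection of the hyperplanes of $H_{\rm cur}$ through $x$, with $A=\mathbb R^d$ if there are none. Each of these hyperplanes supports $P$ at $x$, so $L\subseteq A$.

If $A=L$, then $P\cap L$ is an intersection of facets with affine hull $L$, and we answer yes.

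Otherwise choose a direction $u$ parallel to $A$ but not to $L$. A ratio test gives $\theta>0$ with $x\pm\theta u\in\mathcal P(H_{\rm cur})$. Apply Proposition 1(b) to both points. If all the returned vertices belong to $V$, then $x\pm\theta u\in P$. Every face of $P$ containing $x$ then contains points outside $L$, and we answer no.

In the remaining case we have a vertex of $\mathcal P(H_{\rm cur})$ outside $V$. Proposition 1(d) gives a new facet, which we add before starting again. Each attempt, including the linear algebra and the membership tests in $V$, takes time $O((m+n)d^3)$. ☐

The answer is always correct, whatever the state of $H_{\rm cur}$. Hence the faces visited in a trial depend only on the coins of that trial, and different trials are independent.

### 3.4 Termination

Since $m$ is unknown, we let the number of trials grow with the number of facets found.

**Algorithm 2** RandomFacets$(V,\varepsilon)$

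```
H_cur ← the set H_0 of Proposition 1(c).   t ← 0
repeat
    Search(∅)
    t ← t + 1
until (d/(d+1))^t · (|H_cur| + 1)^3 ≤ ε
return H_cur
```

*Proof of Theorem 2.* Only facets of $P$ enter $H_{\rm cur}$. Let $t_i$ be the least $t$ with $(d/(d+1))^t(i+1)^3\le\varepsilon$, and imagine that the trials continue forever. For each $i$ with $1\le i<m$, fix a set of $i+1$ facets. If the algorithm stops with exactly $i$ facets, then some member of this set was missed by each of the first $t_i$ trials. By Lemma 3 this has probability at most

$$(i+1)\Big(\frac d{d+1}\Big)^{t_i}\le\frac\varepsilon{(i+1)^2}.$$

The sum over $i\ge1$ is less than $\varepsilon$.

(a) There are never more than $t_m=O(d\log(m/\varepsilon))$ trials. By Lemma 3 the expected number of calls in each is

$$\sum_{k=0}^d\frac{W_k(P)}{\binom dk}\le\lambda(P)\sum_{k=0}^d\frac{d+1}{d+1-k}=O(\lambda(P)\,d\log d).$$

A call examines at most $n$ subspaces $L$. For each, it computes $V\cap L$ in time $O(nd^2)$, and avoids repetition by proceeding only if $v$ is the first point of $V\cap L$ outside $F$. By Lemmas 2 and 4 the call costs $O(n(m+n)d^3)$, excluding recursion and the attempts in which IsFace discovers a facet. Those attempts cost $O(m(m+n)d^3)$ over the whole run, which is within the stated bound because $m\le(d+1)\lambda(P)$. Apart from the work space of the subroutines, we store only $V$, $H_{\rm cur}$ and a stack of at most $d+1$ faces.

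(b) The subspace $L$ is the affine hull of a face if and only if there are $h$ and $\gamma>0$ with $hv=1$ on $V\cap L$ and $hv\le1-\gamma$ on $V\setminus L$. Decide this by linear programming, and keep $H_{\rm cur}$ in a balanced search tree. The remaining subroutines consist of Gaussian elimination and pivoting. Since $\log m\le d\log n$, every call takes time polynomial in $s$, and the upper bound follows as in (a).

Finally, the $d$-dimensional cross-polytope has input size $d^{O(1)}$ and $2^d$ facets. Its face ratio is at most $2^d$ by Theorem 1. For $c<1$, time $\lambda(P)^cs^{O(1)}$ does not suffice to write the output. ☐

## 4 The Doubly Degenerate Case

We now construct polytopes with small face ratio that are hard for the classical methods in both directions. The main difficulty is to defeat every insertion order. A *dwarfing* inequality [3] removes almost all vertices of a cube, so it is expensive to insert last. In Section 4.1 we couple three cubes so that every inequality is needed to dwarf one of them. The coupling uses only three halfspaces, which keeps the face ratio polynomial. In Section 4.2 we make the example self-dual and force large triangulations.

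### 4.1 Three Coupled Cubes

Fix $N\ge2$ and put $M=N+1$. For $z=(t,s_1,\dots,s_N)\in\mathbb R^{N+1}$, set $s_0=0$ and define the linear forms

$$y_i=t+Ms_{i-1}-s_i,\qquad S=\sum_{i=1}^Ns_i,\qquad Y=\sum_{i=1}^Ny_i,\qquad\delta=Mt-Y.$$

Note that $(t,y_1,\dots,y_N)$ is also a coordinate system. Let $K$ be the cone on which all $s_i$ and $y_i$ are nonnegative. On $K$ we have $t=s_1+y_1\ge0$, and $t=0$ forces $z=0$. Thus $K$ is the cone over its section at $t=1$.

On that section $s_i+y_i\ge1$, so at most one of $s_i,y_i$ vanishes. Setting one member of each pair to zero always gives a vertex. The section is therefore a combinatorial cube, a deformed product in the sense of [2]. Let $D$ be its intersection with the halfspace $\delta\ge0$.

**Lemma 5** *The polytope $D$ is a proper subset of the cube, and $\lambda(D)\le(N+1)^2$.*

*Proof.* If a vertex of the cube has $y_i=s_{i+1}=0$ for some $i$, then $s_i\ge1$ and $y_{i+1}\ge1+M$, so $\delta<0$ there. Every other vertex has $s_1=\dots=s_j=0$ and $y_{j+1}=\dots=y_N=0$ for some $0\le j\le N$. There $Y=j$ and $\delta>0$.

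Thus exactly $N+1<2^N$ vertices survive, and the cutting hyperplane contains no vertex. Hence $D$ is simple. Each new vertex lies on one of the $N$ edges at a surviving vertex, so $D$ has at most $(N+1)^2$ vertices. Now apply Theorem 1. ☐

We use this particular cube because two opposite vertices survive the cut. They are the vertex $a$ at which all $s_i$ vanish and the vertex $b$ at which all $y_i$ vanish. We have

$$S(a)=0,\quad Y(a)=N,\quad\delta(a)=1,\qquad Y(b)=0,\quad S(b)\ge N,\quad\delta(b)=M.$$

Put $\eta=1/(2S(b))$. On triples $(z^0,z^1,z^2)$, with superscripts taken modulo $3$, define

$$c_k=\delta(z^k)-\eta\,\big(Y(z^{k+1})+S(z^{k+2})\big),\qquad k=0,1,2.$$

Let $\mathcal G$ consist of the $6N+3$ forms $s_i(z^k)$, $y_i(z^k)$ and $c_k$. Let $C$ be the cone on which they are all nonnegative, and let $Q$ be its section at $t^0+t^1+t^2=1$.

**Lemma 6** *The set $Q$ is a polytope of dimension $3N+2$ with $\lambda(Q)\le(N+1)^6(3N+4)^3$. Its polar has $6N+3$ vertices, and the convex hull of any $6N+2$ of them has at least $2^N$ facets.*

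*Proof.* At the point $w=(0,b,a)$ we have

$$c_0=0,\qquad c_1=M-\eta N>0,\qquad c_2=1-\eta S(b)=\tfrac12.$$

Thus $w\in C$. The sum of its three cyclic shifts is $(a+b,a+b,a+b)$, at which every form of $\mathcal G$ is positive. So $C$ is full dimensional.

On $K^3$, the inequality $c_k\ge0$ implies $\delta(z^k)\ge0$. Hence $Q$ is the intersection of $D\vee D\vee D$ with three halfspaces. The bound on $\lambda(Q)$ follows from Lemmas 1 and 5.

For $g\in\mathcal G$, let $C_g$ be the cone obtained by dropping the inequality $g\ge0$. By cyclic symmetry we may assume that $g$ is $c_0$, $y_j(z^1)$ or $s_j(z^2)$. In each case there is a point $w'\in C_g$ with $z^0=0$ at which all the remaining forms $c_k$ are positive.

- If $g=c_0$, take $w'=w$.
- If $g=y_j(z^1)$, write $b$ in the coordinates $(t,y)$ and change $y_j$ from $0$ to $-\theta$. For small $\theta>0$, the forms $s_i(z^1)$, $c_1$ and $c_2$ stay positive, and $c_0$ becomes $\eta\theta>0$.
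- If $g=s_j(z^2)$, write $a$ in the coordinates $(t,s)$ and change $s_j$ from $0$ to $-\theta$. For small $\theta>0$, the forms $y_i(z^2)$, $c_1$ and $c_2$ stay positive, and again $c_0=\eta\theta$.

For every $z\in K$, the point $(z,0,0)+\kappa w'$ lies in $C_g$ once $\kappa$ is large enough. The inequalities requiring $z^0\in K$ have all been kept, so the projection of $C_g$ to the block $z^0$ is exactly $K$. The projection of $C$ lies in the cone over $D$, which is smaller. Hence no inequality is redundant, and the vertices of $Q^*$ correspond to the members of $\mathcal G$.

By Farkas' lemma, a form depending only on $z^0$ belongs to $\operatorname{cone}(\mathcal G\setminus\{g\})$ if and only if it is nonnegative on $C_g$, that is, on $K$. So a linear section of $\operatorname{cone}(\mathcal G\setminus\{g\})$ is the dual cone of $K$, which has $2^N$ facets. Taking a section cannot increase the number of facets. Since $\operatorname{cone}(\mathcal G\setminus\{g\})$ is the cone over the convex hull of the other vertices of $Q^*$, the lemma follows. ☐

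### 4.2 A Self-Dual Family

Let $T=\Delta_N\times\Delta_N$, where $\Delta_N=\operatorname{conv}\{0,e_1,\dots,e_N\}$. Define

$$P_N=Q\vee Q^*\vee T\vee T^*,$$

translated so that the origin is interior. Polars may be taken about any interior point, since the choice affects them only by a projective transformation.

**Theorem 3** *For $N\ge2$, the polytope $P_N$ has dimension $10N+7$ and is projectively equivalent to its polar. Moreover:*

(a) *$\lambda(P_N)=O(N^{22})$. In particular, $P_N$ has polynomially many vertices and facets.*

(b) *$\tau(P_N)=\tau(P_N^*)\ge\binom{2N}N$. Every perturbation of $P_N$ or of $P_N^*$ has at least this many vertices.*

(c) *In every ordering of the vertices of $P_N$, the convex hull of some initial segment has at least $2^N$ facets. In every ordering of its facet inequalities, some initial segment defines a polyhedron with at least $2^N$ vertices and extreme rays in total, counted modulo its lineality space.*

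*Proof.* The ranks of the four factors sum to $2(3N+3)+2(2N+1)=10N+8$. The dual of a product of cones is the product of their duals, so polarity merely permutes the four factors.

(a) The polytope $T$ is simple and has $(N+1)^2$ vertices. By Theorem 1 and Lemmas 1 and 6,

$$\lambda(P_N)\le\lambda(Q)^2\lambda(T)^2\le(N+1)^{16}(3N+4)^6.$$

(b) Simplices in $P_N$ that cover its boundary meet the face $T$ in simplices that cover $T$. We apply the known volume argument [3, 10]. Every full dimensional simplex spanned by vertices of $T$ has volume $1/(2N)!$, by total unimodularity. No simplex inside $T$ is larger, since its signed volume is affine in each vertex. As $T$ has volume $1/(N!)^2$, at least $\binom{2N}N$ simplices are needed. Projective equivalence gives $\tau(P_N^*)=\tau(P_N)$, and Theorem 1 gives the statement about perturbations.

(c) Stop just before the last vertex of the face $Q^*$ is inserted. The current hull has as a face the convex hull of all but one vertex of $Q^*$. A polytope has at least as many facets as any of its faces, so Lemma 6 gives the first statement.

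Adding the origin to the initial segment does not change this face. By self-duality, every ordering of the facet inequalities therefore has an initial segment $H$ for which $\operatorname{conv}(H\cup\{0\})$ has at least $2^N$ facets. These correspond to the vertices and extreme rays of $\mathcal P(H)$ modulo its lineality space. ☐

By Theorem 2, both enumeration problems for $P_N$ can be solved with high probability in expected time polynomial in $N$. In contrast, primal–dual reverse search visits at least $\binom{2N}N$ bases, however the halfspaces are numbered.

Changing to another classical subroutine does not help. The general scheme [8, Algorithm 1] stops only after its vertex enumeration subroutine has run to completion on the full facet description. That last run takes at least $2^N$ steps in each of the following cases:

- It visits all bases of a perturbation, by (b).
- It computes generators for the polyhedron defined by every initial segment of some ordering, by (c).
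- It lists all faces, since a $d$-polytope has at least $2^{d+1}$ of them.

## 5 Conclusions

At the price of randomization and a polynomial factor, the number of bases in the primal–dual bound can be replaced by the face ratio. This quantity is the same for a polytope and its polar, and it can be exponentially smaller than the cost of the best perturbation of either.

The result does not give a polynomial algorithm for all polytopes. The join of $k$ squares has $4k$ vertices, $4k$ facets and $10^k$ faces, while a simplex of the same dimension has $8^k$ faces. Its face ratio is thus at least $(5/4)^k$. Also, Algorithm 2 supplies no certificate that its output is complete. We do not know whether time polynomial in $n$, $d$ and $\lambda(P)$ can be achieved deterministically, or with zero error.
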